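# An Accelerated Generalized SQP-Method: Full-Sequence Stationarity and Work Bounds for Linearly Convergent State and Adjoint Solvers

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $Y$, $U$, $Z$ be real Banach spaces. This paper is concerned with the problem

$$\min_{y\in Y,\,u\in U}\ J(y,u)\quad\text{subject to}\quad C(y,u)=0, \tag{1}$$

where $y$ is a state, $u$ is a control and $C(y,u)\in Z$ is the residual of a PDE. We write $x=(y,u)$ and $L(x,\lambda)=J(x)+\langle\lambda,C(x)\rangle$. The state equation $C=0$ and the adjoint equation $L_y=0$ are to be treated only by iterative solvers that the user supplies, for example parareal [13] or multigrid solvers.

The generalized SQP-method of S. Ulbrich [17] was designed for this situation. Its convergence theorem [17, Thm. 8] states that

$$\lim_{k\to\infty}\|C(x_k)\|=0,\qquad \liminf_{k\to\infty}\|L_x(x_k,\lambda_k)\|=0. \tag{2}$$

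This gives stationarity only along a subsequence, and no bound on the work. We modify the method and prove the following results for the KKT-residual $\chi_k=\|C(x_k)\|+\|L_x(x_k,\lambda_k)\|$.

- We have $\sum_k\chi_k^2<\infty$, so the lower limit in (2) becomes a limit (Theorem 6). The hypotheses are those of [17], imposed on a convex neighborhood of the new trial points, except that neither $\lambda_k$ nor $J_u$ is assumed to be bounded. For the unmodified method this conclusion is false (Proposition 3).
- Suppose also that both solvers converge linearly with uniform constants and that the state residual bounds the state error. Then $\chi_k\le\varepsilon$ is reached with $O(\varepsilon^{-2})$ solver calls and solver iterations in total (Theorem 7).
- If, moreover, $U$ is a Hilbert space and $J$, $C$ have smoothness order $p\in[1,3]$, this total is $O(\varepsilon^{-(3p+1)/(2p)})$ (Theorem 7). For Lipschitz second derivatives it is $O(\varepsilon^{-7/4})$, and for Lipschitz third derivatives it is $O(\varepsilon^{-5/3})$.

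The bounds count every inner iteration and contain no logarithmic factor. The method needs only first derivatives. It is not given $p$, $\varepsilon$, a Lipschitz constant or the rate of the solvers. For $p=1,2,3$ the dependence on $\varepsilon$ is optimal among dimension-independent bounds for deterministic first-order methods (Remark 2).

Several lines of earlier work are related. Inexact trust-region frameworks [1, 8, 18] adapt the accuracy of the PDE solves so that global convergence is retained. Dizon and Valkonen [5] prove that the optimality residuals vanish for methods with one solver step per iteration, where the step lengths depend on constants of the problem and the solvers.

The closest complexity results concern bilevel problems, in which $C=0$ is the optimality condition of a strongly convex problem. There, warm starts give $O(\varepsilon^{-2})$ inner iterations [9]. For Lipschitz second derivatives and known constants, Yang, Luo, Li, and Jordan [20] obtain $O(\varepsilon^{-7/4}\log(1/\varepsilon))$ inner iterations; see also [4]. To our knowledge this is the best previous dependence on $\varepsilon$ when the inner iterations are counted. We remove the logarithm, lower the exponent to $5/3$ for smoother problems, and admit general equations and solvers. Unlike [4, 9, 20], we do not track the dependence on condition numbers.

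For unconstrained problems with exact gradients, the exponents $7/4$ and $5/3$ are attained up to a logarithm by Carmon, Duchi, Hinder, and Sidford [2]. For $p=2$ the logarithm was removed in [12], and parameter-free methods are given in [15, 19]. From [2] we take the principle of running a convex method on a regularized function and converting a violation of convexity into descent. Our momentum coefficients and Lemma 8 adapt the methods OGM-G [10] and FISTA-G [11].

The main new ingredient is Lemma 10. It shows, without convexity, that a certain difference of gradients along the inexact momentum iteration is small on average. A four-step predictor for the state and the adjoint is matched to this difference, and it eliminates the logarithmic cost of the inner solves. Extrapolated starting values as such are a familiar device, for example in molecular dynamics [14].

Section 2 collects the assumptions and the estimates for a single inexact solve. Section 3 reviews the method of [17] and develops the new one. The convergence and complexity theorems are proved in section 4. In section 5 we verify the solver assumption for the parareal scheme.

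## 2 Iterative state and adjoint solvers

### 2.1 Basic assumptions

We equip $X=Y\times U$ with the sum norm. For $w=(y,u,\lambda)$ let

$$\rho(w)=\max\{\|C(y,u)\|,\|L_y(w)\|\},\qquad g(w)=\|L_u(w)\|.$$

The KKT-residual at $w$ is then at most $2\rho(w)+g(w)$.

**Assumption 1.** *There is an open convex set $X_0=Y_0\times U_0$ with the following properties.*

- *$J$ and $C$ have Lipschitz continuous derivatives on $X_0$, and $J_y$, $C_y$, $C_u$ are bounded there.*
- *For every $u\in U_0$ the equation $C(\cdot,u)=0$ has exactly one solution $y(u)$ in $Y_0$.*
- *$C_y$ is invertible on $X_0$, and $C_y^{-1}$ is bounded there.*

A problem satisfying Assumption 1 is said to have *order* $1$. It has *order* $p\in(1,3]$ if, in addition, the derivatives of $J$ and $C$ of orders $2,\dots,\lceil p\rceil$ exist and are bounded on $X_0$, and those of order $\lceil p\rceil$ are Hölder continuous with exponent $p+1-\lceil p\rceil$. We set $\nu=\min\{p-1,1\}$ and

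$$f(u)=J(y(u),u),\qquad \lambda(u)=-(C_y^{-*}J_y)(y(u),u),\qquad \pi(u)=(y(u),\lambda(u)).$$

**Lemma 1.** *Let the problem have order $p$. Then $\lambda(\cdot)$ is bounded, and $\pi$ and $f'$ are Lipschitz on $U_0$. If $p>1$, then $\pi'$ and $f''$ exist and are $\nu$-Hölder. In this case the Taylor polynomial of $f$ of degree $\lceil p\rceil$ about $u\in U_0$ differs from $f$ at $\tilde u\in U_0$ by at most a constant times $\|\tilde u-u\|^{p+1}$.*

*Proof.* By the implicit function theorem and uniqueness, $y(\cdot)$ is $\lceil p\rceil$ times continuously differentiable. We have $y'=-C_y^{-1}C_u$ and $f'=J_u+C_u^*\lambda(u)$, evaluated at $(y(u),u)$. Hence $y'$ is bounded and $y(\cdot)$ is Lipschitz, which gives the first assertions.

Now differentiate the formulas for $y'$, $\lambda$ and $f'$ up to $\lceil p\rceil-1$ times. Each resulting term is a product of bounded factors. Each factor is either Lipschitz or a derivative of $J$ or $C$ of order $\lceil p\rceil$, and a bounded Lipschitz map is Hölder with every exponent in $(0,1]$. So these derivatives are bounded and Hölder with exponent $p+1-\lceil p\rceil$. The remaining assertions follow from the convexity of $U_0$. □

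### 2.2 Accuracy and work of an inexact solve

Given a control $u$, starting values $\hat w=(\hat y,\hat\lambda)$ and a tolerance $\tau\in(0,1]$, the *call*

$$w=(y,u,\lambda)=S(u,\hat w,\tau)$$

runs the state solver from $\hat y$ until $\|C(y,u)\|\le\tau$. It then runs the adjoint solver from $\hat\lambda$ until $\|L_y(y,u,\lambda)\|\le\tau$. If $\hat w$ is a triple, its state and multiplier serve as starting values. The *work* of a call is one plus the number of state and adjoint iterations it performs.

**Assumption 2.** *In every call the residuals of both solvers tend to zero. For some $r_0>0$, the set $X_0$ contains the $r_0$-neighborhoods of all starting pairs $(\hat y,u)$ and all returned pairs $(y,u)$.*

The next assumption is needed only for the complexity bounds.

**Assumption 3.** *There are $\kappa_s\ge1$ and $\omega\in(0,1)$ such that in every call*

- *the residual norm of either solver after $m$ iterations is at most $\kappa_s\omega^m$ times its initial value,*
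- *the returned state satisfies $\|y-y(u)\|\le\kappa_s\|C(y,u)\|$.*

A single iteration need not reduce the residual. The proof of Lemma 2 will show that the second requirement holds automatically, for some $\kappa_s$, if $Y_0$ is bounded.

We abbreviate $\lg t=\log_2(2+t)$. For $s,t\ge0$ we have

$$1\le\lg t\le 2+t^2,\qquad \max\{\lg(st),\lg(s+t)\}\le\lg s+\lg t. \tag{3}$$

The letter $c$ denotes positive constants that may change from line to line. They depend only on the constants in the assumptions, on $p$, and later on the fixed parameters of the algorithm and the initial optimality gap.

**Lemma 2.** *Let Assumptions 1 and 2 hold. There are $M\ge1$ and $\bar\tau\in(0,1]$ such that every returned triple $w$ satisfies $\|\lambda\|\le M$ and, if $\rho(w)\le\bar\tau$,*

$$|L(w)-f(u)|\le M\rho(w)^2,\qquad \|L_u(w)-f'(u)\|+\|(y,\lambda)-\pi(u)\|\le M\rho(w). \tag{4}$$

*If Assumption 3 holds as well, one can take $\bar\tau=1$, and the work of the call is at most*

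$$c\,\lg\big(\|(\hat y,\hat\lambda)-\pi(u)\|/\tau\big). \tag{5}$$

*Proof.* The multiplier $\lambda=C_y^{-*}(L_y(w)-J_y)$ is bounded because $\tau\le1$.

Let $M_0$ bound $\|C_y^{-1}\|$ and the Lipschitz constant of $C_y$, and put $r=2M_0\|C(y,u)\|$. If $\rho(w)\le\bar\tau$ with $\bar\tau$ small enough, then $r<r_0$ and $M_0^2r\le1/2$. The map $\tilde y\mapsto\tilde y-C_y(y,u)^{-1}C(\tilde y,u)$ is then a contraction of the closed ball of radius $r$ about $y$ into itself. Its fixed point is $y(u)$, so $\|y-y(u)\|\le c\rho(w)$. Under Assumption 3 this bound holds without a smallness condition.

We have $\|L_y(y,u,\lambda(u))\|\le c\|y-y(u)\|$ and

$$C_y(y,u)^*(\lambda-\lambda(u))=L_y(w)-L_y(y,u,\lambda(u)).$$

Together with $f'(u)=L_u(y(u),u,\lambda(u))$ this yields the second estimate in (4). The first follows from $f(u)=L(y(u),u,\lambda)$, which gives

$$|f(u)-L(w)|\le\|L_y(w)\|\,\|y-y(u)\|+c\|y-y(u)\|^2.$$

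Finally, let $\hat d=\|(\hat y,\hat\lambda)-\pi(u)\|$. The initial residuals of the two solvers are at most $c\hat d$ and $c(\hat d+\tau)$. Linear convergence gives (5). □

The quadratic accuracy of $L$ in (4) is the classical adjoint correction, see [16]. We enlarge $M$ so that it also bounds the constants in Lemma 1.

## 3 An accelerated generalized SQP-method

### 3.1 Review of Ulbrich's method

At an iterate $w_k=(x_k,\lambda_k)$ let $g_k=g(w_k)$, and let $\hat B_k\in\mathcal L(U,U^*)$ approximate the reduced Hessian. The model decrease is

$$\Delta q_k(s)=-\langle L_u(w_k),s_u\rangle-\tfrac12\langle s_u,\hat B_ks_u\rangle .$$

A *tangential step* for the radius $\delta$ is any $s=(s_y,s_u)$ with

$$\|s_u\|\le\delta,\qquad \|s_y\|\le\kappa_t\|s_u\|,\qquad \Delta q_k(s)\ge\kappa_q\,g_k\min\{g_k,\delta\}. \tag{6}$$

As in [17], we take $\kappa_q>0$ small enough that a Cauchy step satisfies (6), which is possible for bounded $\hat B_k$.

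In [17, Alg. 4.2] the multiplier solves the adjoint equation approximately, and the tangential step is followed by a quasi-normal step in the state alone. This step is admissible, in particular, if its length is at most $\kappa_n\|C(x_k)\|$ and the resulting trial point $x^+$ satisfies $\|C(x^+)\|^2\le(1-\kappa_c)\|C(x_k)\|^2$. The trial point is rejected only if both

$$\Delta q_k(s)\ge(\nu_0\|C(x_k)\|^2)^{\mu_0}\quad\text{and}\quad L(x_k,\lambda_k)-L(x^+,\lambda_k)<\eta_1\Delta q_k(s). \tag{7}$$

Here $\kappa_c,\eta_1\in(0,1)$, $\nu_0>0$ and $\mu_0\in(2/3,1)$. A radius equal to the parameter $\delta_{min}$ may be kept after an accepted step.

Steps with a small model decrease are thus accepted without a test. This makes the lower limit in (2) unavoidable.

**Proposition 3.** *Let $Y=U=Z=\mathbb R$, $J=u^2/2$ and $C=y$. Let $\kappa_q\le1/2$ and $\kappa_n\ge1$, the other parameters being arbitrary. Then [17, Alg. 4.2] has a bounded run with exact adjoints, exactly solved tangential subproblems and $0<\hat B_k\le1$ for which $\limsup_k\|L_x(w_k)\|\ge\delta_{min}/2$.*

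*Proof.* Use the constant radius $\delta=\delta_{min}$, and let $\lambda_k=0$, $s_y=0$ and $y_k=(1-\kappa_c)^{k/2}$. The quasi-normal steps are then admissible. For even $k$ choose decreasing numbers $b_k>0$ with

$$b_k\le(1-\eta_1)\delta/2,\qquad b_k\delta/2<(\nu_0y_k^2)^{\mu_0},$$

and set $u_k=-b_k$, $u_{k+1}=\delta-b_k$.

With $\hat B_k=b_k/\delta$, the minimizer of the model is $s_u=\delta$, and $\Delta q_k=b_k\delta/2$. The first condition in (7) fails, so the step is accepted.

With $\hat B_{k+1}=u_{k+1}/(u_{k+1}+b_{k+2})$, the minimizer is $s_u=u_{k+2}-u_{k+1}$, and $|s_u|\le\delta$. The ratio of actual to predicted decrease is $1-b_{k+2}/u_{k+1}\ge\eta_1$, so this step is accepted too.

Both steps satisfy (6), because their model decrease is $g|s_u|/2\ge g^2/2$. At all odd iterates we have $L_u\ge\delta/2$. □

The example satisfies all hypotheses of [17, Thm. 8].

### 3.2 Development of the algorithm

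#### Tolerances and evaluation of steps

We keep the tangential step (6), the use of the state solver as quasi-normal step, and an acceptance test for the Lagrangian without a penalty term. Every step is now tested, and the test uses the updated multiplier. The radius is proportional to $g_k$, as in [6].

The solver tolerance is $\tau_k=\theta_k\varepsilon_k$. The *level* $\varepsilon_k$ is halved when $g_k\le\varepsilon_k$, and the factor $\theta_k$ is halved when no acceptable step is found. Thus the iterates become feasible at the same pace as they become stationary.

#### Momentum phase

If $U$ is a Hilbert space, an accepted step is followed by at most $K$ momentum steps. The parameter $\sigma$ is a guess for the unknown constants. At level $\varepsilon$ the admissible pairs form the set

$$\mathcal P(\varepsilon)=\{(K,\sigma):\ K,\sigma\text{ are powers of }2,\ \ \sigma\ge2,\ \ \sigma^4\le K\le\varepsilon^{-1/3}\}.$$

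If $U$ is not a Hilbert space we put $\mathcal P(\varepsilon)=\emptyset$. Given a pair, define for $0\le i<K$

$$e=\varepsilon/\sigma^2,\qquad R=Ke,\qquad m_i=K-i,\qquad e_i=e\,m_i^2/K^2 .$$

Note that $e_i\le e\le\varepsilon\le R$. The momentum coefficients are given by $\beta_0=0$ and

$$h_{K-1}=1,\qquad h_{i-1}=(h_i^2+h_i+1)^{1/2},\qquad \beta_i=\frac{h_i}{h_{i-1}+1},\qquad 1\le i<K.$$

Since $h_i\ge1$, we have

$$\tfrac12\le h_{i-1}-h_i\le\tfrac34,\quad 0\le1-\beta_i\le 4/m_i\quad(i\ge1),\qquad h_i\ge m_i/2\quad(i\ge0). \tag{8}$$

**Algorithm 3.1. Momentum phase**

Input: $\varepsilon$, $\theta$, a pair $(K,\sigma)\in\mathcal P(\varepsilon)$, and $w=(y,u,\lambda)$ with $\rho(w)\le\theta\varepsilon$.

1. Set $z^0=u$, $v^0=0$, $w^{-1}=w$. For $i=0,1,\dots$ do the following.

   (a) Set $u^i=z^i+\beta_iv^i$ and compute $w^i=S(u^i,\hat w^i,\theta e_i)$, where $\hat w^i=w^{i-1}$ for $i\le3$ and
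   $$\hat w^i=2w^{i-1}-2w^{i-3}+w^{i-4}\qquad\text{for } i\ge4. \tag{9}$$

   (b) Set
   $$\varphi_i=\frac{L(w^i)}\sigma+\frac{\|u^i-z^0\|^2}{2K^2},\qquad G^i=\frac{\nabla_uL(w^i)}\sigma+\frac{u^i-z^0}{K^2},$$
   $$z^{i+1}=u^i-G^i,\qquad v^{i+1}=z^{i+1}-z^i,\qquad \psi_{i+1}=\varphi_i-\tfrac34\|G^i\|^2,$$
   with $\psi_0=\varphi_0$. Call a pair $(i,j)$ *critical* if $z^j\ne u^i$ and
   $$b_{ij}:=\varphi_i+\langle G^i,z^j-u^i\rangle-\psi_j>e_i\big(e_i+\|z^j-u^i\|\big).$$

   (c) Leave the loop with $n=i+1$ if $(i,i)$ is critical, or $i+1=K$, or
   $$W_{i+1}:=\|v^{i+1}\|^2+\tfrac12\sum_{l\le i}\|G^l\|^2>16R^2 .$$

2. If $(n-1,n-1)$ is critical, select this pair. Otherwise, if $W_n\le16R^2$ and some pair $(i,n)$ with $i<n$ is critical, select one such pair.

3. The candidates are $z^n$ and, if a pair $(i,j)$ was selected, the three points
   $$z^j+lrd,\qquad l\in\{-1,1,2\},\qquad r=12KR,\qquad d=\frac{u^i-z^j}{\|u^i-z^j\|}.$$
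   For each candidate $\tilde u$ compute $\tilde w=S(\tilde u,w^{n-1},\theta e)$. If $L(\tilde w)\le L(w)-\sigma R^2$, return $\tilde w$ (*descent exit*).

4. If $g(w^{n-1})\le\varepsilon$ and $L(w^{n-1})\le L(w)+\varepsilon$, return $w^{n-1}$ (*stationary exit*). Otherwise report *failure*.

Put $W_0=0$. The stopping rule implies

$$\|v^i\|\le4R,\quad \|u^i-z^0\|\le4KR\quad(i<n),\qquad \sum_{i\le n-2}\|G^i\|^2\le32R^2 . \tag{10}$$

**Remark 1.** Consecutive controls may be about $Ke$ apart, while the tolerance is at most $e$. With the usual warm start $\hat w^i=w^{i-1}$, estimate (5) therefore gives only $O(\log K)$ iterations per step. The predictor (9) has the characteristic polynomial $(t-1)^3(t+1)$. The factor $t+1$ is included because Lemma 10 controls differences of gradients that are two steps apart.

#### The complete method

**Algorithm 3.2. Accelerated generalized SQP-method**

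Let $\eta\in(0,1)$ and $\kappa_\delta\ge1$. Let $w_0$ be the output of a call with tolerance $1$, and set $\varepsilon_0=\theta_0=1$, $\mathcal P=\emptyset$. Throughout, $\tau_k=\theta_k\varepsilon_k$, and $\varepsilon_k$, $\theta_k$ keep their values unless an update is stated. For $k=0,1,\dots$:

1. If $g_k\le\varepsilon_k$, set $\varepsilon_{k+1}=\varepsilon_k/2$, $\mathcal P=\mathcal P(\varepsilon_{k+1})$, $w_{k+1}=S(u_k,w_k,\tau_{k+1})$, and end the iteration.

2. Choose $\hat B_k$. For $t=1,\frac12,\frac14,\dots,\theta_k$ compute a step $s$ satisfying (6) with $\delta=\kappa_\delta tg_k$, and
   $$w^+=S\big(u_k+s_u,(y_k+s_y,\lambda_k),\tau_k\big).$$
   As soon as $L(w_k)-L(w^+)\ge\eta\,\Delta q_k(s)$, go to 4.

3. Set $\theta_{k+1}=\theta_k/2$, $w_{k+1}=S(u_k,w_k,\tau_{k+1})$, and end the iteration.

4. (Successful iteration.) If $\mathcal P=\emptyset$, set $w_{k+1}=w^+$. Otherwise choose $(K,\sigma)\in\mathcal P$ with maximal $K/\sigma^4$ and apply Algorithm 3.1 to $w^+$ with $\varepsilon_k$, $\theta_k$. If it returns a point, take this point as $w_{k+1}$. If it fails, remove $(K,\sigma)$ from $\mathcal P$ and set $w_{k+1}=w^+$.

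By construction, $\rho(w_k)\le\tau_k\le\varepsilon_k$ for all $k$.

## 4 Convergence and complexity results

The following assumption corresponds to [17, Assumption 2].

**Assumption 4.**

- *Assumptions 1 and 2 hold for all calls made by Algorithm 3.2, and $U_0$ contains the points $z^i$ of all momentum phases.*
- *There are constants $M_B$ and $J_{low}$ with $\|\hat B_k\|\le M_B$ and $J(x_k)\ge J_{low}$ for all $k$.*

By the initial optimality gap we mean $L(w_0)-J_{low}$.

### 4.1 Well definedness

Every call terminates by Assumption 2, and every iteration makes finitely many calls. We show next that step 3 is executed only a bounded number of times.

**Lemma 4.** *Under Assumption 4 there is a constant $\theta_{min}>0$ with $\theta_k\ge\theta_{min}$ for all $k$.*

*Proof.* Let $\theta_k\le\bar\tau$ and consider the trial $t=\theta_k$ in step 2. Since $g_k>\varepsilon_k$, we have $\tau_k\le\theta_kg_k\le\delta=\kappa_\delta\theta_kg_k$. Lemmas 1 and 2 give

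$$|L(w_k)-L(w^+)-\Delta q_k(s)|\le2M\tau_k^2+M\tau_k\delta+\tfrac12(M+M_B)\delta^2\le c\,\theta_k^2g_k^2 .$$

On the other hand, $\Delta q_k(s)\ge\kappa_q\theta_kg_k^2$ by (6). Hence step 3 is not reached if $\theta_k\le\theta_*:=\min\{\bar\tau,(1-\eta)\kappa_q/c\}$. We can take $\theta_{min}=\theta_*/2$. □

### 4.2 Global convergence result

For a successful iteration put $D_k=g_k^2+K^2\varepsilon_k^2/\sigma^3$ if it ends with a descent exit, and $D_k=g_k^2$ otherwise.

**Lemma 5.** *Under Assumption 4 the sum of $D_k$ over all successful iterations is finite. If Assumption 3 holds as well, this sum is at most $c$.*

*Proof.* We have $L(w_k)\ge J_{low}-M$. A step accepted in step 2 decreases $L$ by at least $\eta\kappa_q\theta_{min}g_k^2$. A descent exit decreases it further by at least $\sigma R^2=K^2\varepsilon_k^2/\sigma^3$. It remains to bound the increases of $L$, which have two sources.

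A stationary exit increases $L$ by at most $\varepsilon_k$, and the next iteration halves the level. These increases sum to at most $2$.

Steps 1 and 3 keep the control and halve $\tau_k$. If $\tau_k\le\bar\tau$, they change $L$ by at most $2M\tau_k^2$ by (4), and these changes sum to at most $3M$. Only finitely many such steps have $\tau_k>\bar\tau$, and under Assumption 3 there are none. □

**Theorem 6.** *Let Assumption 4 hold. Then the iterates of Algorithm 3.2 satisfy*

$$\sum_{k=0}^\infty\big(\|C(x_k)\|+\|L_x(x_k,\lambda_k)\|\big)^2<\infty .$$

*In particular, $\|C(x_k)\|\to0$ and $\|L_x(x_k,\lambda_k)\|\to0$, and every strong accumulation point of $(w_k)$ is a KKT-point of (1).*

*Proof.* Iterations ending in step 1 have $\chi_k\le3\varepsilon_k$, and their levels are distinct powers of $1/2$. By Lemma 4 only finitely many iterations end in step 3. Successful iterations have $\chi_k\le3g_k$, so Lemma 5 applies. Accumulation points of $(x_k)$ lie in $X_0$ by Assumption 2, and the last assertion follows by continuity. □

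### 4.3 Complexity result

The main result of the paper is the following.

**Theorem 7.** *Let Assumptions 3 and 4 hold and let the problem have order $p\in[1,3]$. If $p>1$, let $U$ be a Hilbert space. Then there is a constant $c$ such that, for every $\varepsilon\in(0,1]$, Algorithm 3.2 started at $w_0$ reaches an iterate with*

$$\|C(x_k)\|+\|L_x(x_k,\lambda_k)\|\le\varepsilon$$

*after at most $c\,\varepsilon^{-(p+1)/p}$ iterations. The total number of calls, state solver iterations and adjoint solver iterations up to this point is at most*

$$c\,\varepsilon^{-(3p+1)/(2p)} .$$

Four auxiliary results precede the proof. In all of them the hypotheses of Theorem 7 are in force, and we consider one momentum phase run by Algorithm 3.2 at level $\varepsilon$. The natural length of a phase is

$$K_p=\varepsilon^{-(p-1)/(2p)}\le\varepsilon^{-1/3}.$$

#### Progress of the momentum phase

**Lemma 8.** *For $0\le j\le n$ we have*

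$$\psi_j+\tfrac12W_j\le\psi_0+\sum_{i<j}b_{ii}. \tag{11}$$

*If $n=K$, then with $t_+=\max\{t,0\}$*

$$\tfrac12\|G^{K-1}\|^2\le\frac{100}{K^2}(\psi_0-\psi_K)_++\sum_{i<K}\Big(\frac{100}{m_i^2}(b_{ii})_++\frac{200}{m_i^3}(b_{iK})_+\Big). \tag{12}$$

*Proof.* The definitions give $G^i=\beta_iv^i-v^{i+1}$ and

$$\psi_{i+1}-\psi_j=b_{ij}+\langle G^i,u^i-z^j\rangle-\tfrac34\|G^i\|^2 .$$

For $j=i$ this becomes

$$\psi_{i+1}-\psi_i=b_{ii}+\tfrac12\beta_i^2\|v^i\|^2-\tfrac12\|v^{i+1}\|^2-\tfrac14\|G^i\|^2, \tag{13}$$

and summation yields (11). For $j=n=K$ put $I_i=\langle v^i,z^K-z^i\rangle$. Using $u^i-z^K=G^i-(z^K-z^{i+1})$, we obtain

$$\psi_{i+1}-\psi_K=b_{iK}+I_{i+1}-\beta_iI_i+\tfrac12\beta_i^2\|v^i\|^2+\tfrac12\|v^{i+1}\|^2-\tfrac14\|G^i\|^2. \tag{14}$$

Define positive weights by $A_{K-1}=1$, $a_i=A_i/h_i$ and $A_{i+1}=A_i+a_i$ for $0\le i<K$. Since $h_i(h_i+1)=h_{i-1}^2-1$, we have for $i\ge1$

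$$a_i\beta_i=a_{i-1},\qquad A_{i+1}\beta_i^2=A_{i-1}-a_{i-1}.$$

Multiply (13) by $A_i$ and (14) by $a_i$, add, and sum over $i<K$. The left side telescopes to $-A_0(\psi_0-\psi_K)$. On the right side the terms containing $I_i$ or $\|v^i\|^2$ cancel, because $v^0=0$, $I_K=0$ and $A_{K-1}=a_{K-1}$. Hence

$$\tfrac14\sum_{i<K}A_{i+1}\|G^i\|^2=A_0(\psi_0-\psi_K)+\sum_{i<K}(A_ib_{ii}+a_ib_{iK}).$$

It remains to bound the weights. For $i\le K-2$, (8) gives

$$(h_i+4)^2-(h_{i+1}+4)^2=h_i+1+7(h_i-h_{i+1})\le h_i+\tfrac{25}4\le\frac{(h_i+13/4)^2}{h_i}\le\frac{(h_{i+1}+4)^2}{h_i}.$$

Thus $A_i(h_i+4)^2$ is nondecreasing in $i$. It follows that $A_i\le25/h_i^2\le100/m_i^2$ and $a_i\le200/m_i^3$. Since $A_K=2$, we arrive at (12). □

**Lemma 9.** *Let $p>1$ and let $\sigma_*$ be the least power of $2$ with $\sigma_*\ge24^4M$. A phase with $\sigma=\sigma_*$ and $K\le K_p$ does not fail.*

*Proof.* Put $\zeta=M/\sigma\le24^{-4}$ and

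$$F(u)=f(u)/\sigma+\|u-z^0\|^2/(2K^2).$$

The gradient of $F$ is Lipschitz with constant $\zeta+K^{-2}\le1/4$. By (4),

$$|\varphi_i-F(u^i)|\le\zeta e_i^2,\qquad\|G^i-\nabla F(u^i)\|\le\zeta e_i .$$

Consequently

$$F(z^{i+1})\le\varphi_i+\zeta e_i^2+\zeta e_i\|G^i\|-\tfrac78\|G^i\|^2\le\psi_{i+1}+2\zeta e_i^2 .$$

We also have $F(z^0)\le\psi_0+\zeta e_0^2$ and $e_i\le e_{i-1}\le4e_i$. Therefore, for $i<n$ and $i\le j\le n$,

$$f(z^j)/\sigma\le F(z^j)\le\psi_j+32\zeta e_i^2\le\psi_j+R^2, \tag{15}$$

and hence

$$b_{ij}\le F(u^i)+\langle\nabla F(u^i),z^j-u^i\rangle-F(z^j)+e_i\big(e_i+\|z^j-u^i\|\big).$$

So if $(i,j)$ is critical, then $F$ is not convex on the segment $[z^j,u^i]$. If $(i,j)$ is not critical, then $b_{ij}\le e_i(e_i+\|z^j-u^i\|)$, also in the case $z^j=u^i$.

In particular, (10) gives $b_{ii}\le5e_iR$ for a noncritical pair $(i,i)$. By (11),

$$\psi_j+\tfrac12W_j\le\psi_0+5R^2\qquad\text{if no pair $(i,i)$ with $i<j$ is critical.} \tag{16}$$

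Furthermore, (4) gives $\psi_0\le L(w)/\sigma+2\zeta R^2$ and $L(\tilde w)/\sigma\le f(\tilde u)/\sigma+\zeta R^2$. Thus a descent exit occurs whenever some candidate satisfies

$$f(\tilde u)/\sigma\le\psi_0-2R^2. \tag{17}$$

Finally, if $(n-1,n-1)$ is not critical and $W_n\le16R^2$, then $n=K$ and

$$\|z^K-u^i\|\le4m_iR+\|v^i\|\le\min\{8m_iR,\,4KR\}. \tag{18}$$

*Case 1: a pair $(i,j)$ is selected.* Define $\ell(t)=f(z^j+td)/\sigma$ on $[-r,2r]$. By the selection rule, (16) applies to $j$, so (15) gives $\ell(0)\le\psi_0+6R^2$. By (10) and (18) we have $\|u^i-z^j\|\le4KR=r/3$. Since $F$ is not convex on the segment, there is $s\in[0,1/3]$ with $\ell''(sr)<-K^{-2}$.

Let $P$ be the Taylor polynomial of $\ell$ of degree $\lceil p\rceil\in\{2,3\}$ about $sr$. From $K\le K_p$ we get $K^{2p}e^{p-1}\le1$, and so on $[-r,2r]$

$$|\ell-P|\le\zeta(2r)^{p+1}\le24^4\zeta K^{2p}e^{p-1}R^2\le R^2 .$$

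Put $P_l=P(lr)-P(0)$. Checking the monomials of degree at most three shows that

$$(1-s)P_{-1}+(1-3s)P_1+sP_2=r^2P''(sr)<-144R^2 .$$

The coefficients on the left are nonnegative and sum to at most $2$. Hence $P_l\le-72R^2$ for some $l\in\{-1,1,2\}$. Then $\ell(lr)\le\ell(0)-70R^2$, and (17) holds.

*Case 2: no pair is selected.* Now (16) holds with $j=n$. If $\psi_n\le\psi_0-3R^2$, then $z^n$ satisfies (17) by (15).

Otherwise (16) gives $W_n<16R^2$. Therefore $n=K$ and no pair $(i,K)$ is critical, so that $b_{iK}\le9m_ie_iR$ by (18). Inserting these bounds into (12) yields

$$\tfrac12\|G^{K-1}\|^2\le300e^2+2300\sum_{i<K}\frac{e_iR}{m_i^2}=2600e^2 .$$

With (10) we obtain $g(w^{K-1})\le\sigma(73e+4e)=77\varepsilon/\sigma\le\varepsilon$. Moreover, $\|G^{K-1}\|^2\le2W_K\le32R^2$, and thus

$$L(w^{K-1})/\sigma\le\psi_K+\tfrac34\|G^{K-1}\|^2\le\psi_0+29R^2\le L(w)/\sigma+30R^2 .$$

Since $30\sigma R^2\le30\varepsilon^{4/3}/\sigma^3\le\varepsilon$, both conditions for a stationary exit hold. □

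#### Work of the momentum phase

The next two lemmas hold for every admissible pair $(K,\sigma)$, including wrong guesses. Put

$$\gamma^i=\nabla f(u^i)/\sigma,\qquad \Gamma^i=\gamma^{i+1}-\gamma^{i-1},\qquad \mu_i=\min\{i,n-1-i\},\qquad Q=1+K^2R^\nu .$$

We write $\Delta u^i=u^i-u^{i-1}$ and $\Delta\gamma^i=\gamma^i-\gamma^{i-1}$. By (10) and (4) we have $\|\Delta u^i\|\le12R$ and $\|G^i-\gamma^i\|\le ce$.

For $1\le i\le n-2$ the iteration gives

$$u^{i+1}=2(u^i-G^i)-(u^{i-1}-G^{i-1})-(1-\beta_{i+1})v^{i+1}.$$

Using (8), (10) and $e\le R/m_i$, we can write this as

$$\Delta u^{i+1}-\Delta u^i=-\gamma^i-\Delta\gamma^i+\xi^i,\qquad\|\xi^i\|\le cR/m_i . \tag{19}$$

If $n\ge2$, we also have

$$\sum_{i=0}^{n-1}\|\gamma^i\|^2+\sum_{i=1}^{n-2}\|\xi^i\|^2\le cR^2 . \tag{20}$$

Here the terms $\gamma^i$ with $i\le n-2$ are bounded by means of (10), and $\gamma^{n-1}$ by the Lipschitz continuity of $\nabla f$.

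**Lemma 10.** *We have*

$$\sum_{i=1}^{n-2}\mu_i^2\|\Gamma^i\|^2\le c\,KR^2Q .$$

*Proof.* We may assume $n\ge3$. For $p=1$ we have $Q\ge K^2$, and the claim follows from (20).

Let $p>1$. Then $\Delta\gamma^i=H_i\Delta u^i$ with the self-adjoint operators

$$H_i=\frac1\sigma\int_0^1\nabla^2f(u^{i-1}+t\Delta u^i)\,dt,$$

and $\|H_i-H_{i+1}\|\le cR^\nu$. Hence

$$\Omega_i:=\langle\Delta\gamma^i,\Delta u^{i+1}\rangle-\langle\Delta\gamma^{i+1},\Delta u^i\rangle=\langle(H_i-H_{i+1})\Delta u^i,\Delta u^{i+1}\rangle$$

satisfies $|\Omega_i|\le cR^{2+\nu}$. Since $\Gamma^i=\Delta\gamma^i+\Delta\gamma^{i+1}$, we can also write

$$\Omega_i=\langle\Delta\gamma^i,\Delta u^i\rangle-\langle\Delta\gamma^{i+1},\Delta u^{i+1}\rangle+\langle\Gamma^i,\Delta u^{i+1}-\Delta u^i\rangle .$$

Insert (19) and use the identities

$$\langle\Gamma^i,\gamma^i\rangle=\langle\gamma^{i+1},\gamma^i\rangle-\langle\gamma^i,\gamma^{i-1}\rangle,\qquad 2\langle\Gamma^i,\Delta\gamma^i\rangle=\|\Gamma^i\|^2+\|\Delta\gamma^i\|^2-\|\Delta\gamma^{i+1}\|^2 .$$

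With

$$E_i=\langle\Delta\gamma^i,\Delta u^i\rangle+\langle\gamma^i,\gamma^{i-1}\rangle-\tfrac12\|\Delta\gamma^i\|^2,\qquad 1\le i\le n-1,$$

the result is $\Omega_i=E_i-E_{i+1}-\frac12\|\Gamma^i\|^2+\langle\Gamma^i,\xi^i\rangle$. Young's inequality now gives

$$\tfrac14\|\Gamma^i\|^2\le E_i-E_{i+1}+\|\xi^i\|^2+cR^{2+\nu}. \tag{21}$$

The numbers $E_i$ need not have a sign, but their partial sums are small. Indeed, for $j\le n-1$,

$$\sum_{i=1}^j\langle\Delta\gamma^i,\Delta u^i\rangle=\langle\gamma^j,\Delta u^j\rangle-\langle\gamma^0,\Delta u^1\rangle-\sum_{i=1}^{j-1}\langle\gamma^i,\Delta u^{i+1}-\Delta u^i\rangle .$$

Thus (19), (20) and the Cauchy–Schwarz inequality give $|\sum_{i\le j}E_i|\le cR^2$.

The sequence $\mu_i^2-\mu_{i-1}^2$ is bounded by $n$ in absolute value and consists of at most three monotone pieces. Since $\mu_0=\mu_{n-1}=0$, two summations by parts yield

$$\sum_{i=1}^{n-2}\mu_i^2(E_i-E_{i+1})=\sum_{i=1}^{n-1}(\mu_i^2-\mu_{i-1}^2)E_i\le cKR^2 .$$

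Finally, $\mu_i\le m_i$ implies $\mu_i^2\|\xi^i\|^2\le cR^2$. Multiplying (21) by $\mu_i^2$ and summing, we obtain the bound $cKR^2+cK^3R^{2+\nu}$. □

**Lemma 11.** *The work of a phase with input $w$ is at most*

$$cK\big(\lg\sigma+\lg(K/K_p)\big)+c\,\lg\big(g(w)/\varepsilon\big).$$

*Proof.* We use (3) and $\theta\ge\theta_{min}$ throughout.

Consider first the calls with $i\le3$ and the calls for the candidates. There are at most eight of them. By (4), (10) and (20), their starting errors are at most $c(g(w)+KR)$. Their tolerances are at least $\theta e/K^2$. By (5) they cost at most $c(\lg K+\lg\sigma+\lg(g(w)/\varepsilon))$ together.

Now let $4\le i<n$. For a sequence $(a^i)$ put $\Lambda a^i=a^i-2a^{i-1}+2a^{i-3}-a^{i-4}$. Subtracting (19) with index $i-3$ from (19) with index $i-1$ gives

$$\Lambda u^i=-2\Gamma^{i-2}+\Gamma^{i-3}+\xi^{i-1}-\xi^{i-3}.$$

The coefficients of $\Lambda$ sum to zero. A first-order expansion of $\pi$ about $u^i$ therefore shows that

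$$\|\Lambda\pi(u^i)\|\le c\|\Lambda u^i\|+cR^{1+\nu}.$$

For $\nu=0$ this follows directly from the Lipschitz continuity of $\pi$.

By (9) and (4), the starting error of the $i$-th call is at most $\|\Lambda\pi(u^i)\|+ce$. Since $R^{1+\nu}\le eQ$, it is bounded by

$$c\big(\|\Gamma^{i-2}\|+\|\Gamma^{i-3}\|+eK/m_i+eQ\big).$$

The tolerance is $\theta e\,m_i^2/K^2$. By (5), the work of the call is thus at most

$$c\Big(\lg\frac K{m_i}+\lg Q+\lg\frac{\|\Gamma^{i-2}\|}e+\lg\frac{\|\Gamma^{i-3}\|}e\Big).$$

For $1\le j\le n-2$ we have

$$\lg\frac{\|\Gamma^j\|}e=\lg\Big(\frac{\mu_j\|\Gamma^j\|}{R\sqrt Q}\cdot\frac K{\mu_j}\cdot\sqrt Q\Big)\le2+\frac{\mu_j^2\|\Gamma^j\|^2}{R^2Q}+\lg\frac K{\mu_j}+\lg Q .$$

Each value of $\mu_j$ occurs at most twice, and

$$\sum_{m=1}^K\lg(K/m)\le\log_2\big((3K)^K/K!\big)\le cK.$$

By Lemma 10, the calls with $i\ge4$ therefore cost at most $cK\lg Q$ in total.

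It remains to estimate $Q$. The quantity $K_p^{2+\nu}\varepsilon^\nu$ equals $\varepsilon^{(p-1)^2/(2p)}$ for $p\le2$ and $\varepsilon^{(3-p)/(2p)}$ for $p\ge2$. In both cases it is at most $1$. Since $R\le K\varepsilon$, we get $Q\le1+(K/K_p)^{2+\nu}$ and hence $\lg Q\le c\lg(K/K_p)$. □

#### Total work

*Proof* (of Theorem 7). By Lemmas 4 and 5, each level $\varepsilon$ is left after finitely many iterations, and this happens at an iterate with $\chi_k\le3\varepsilon$. The levels form a geometric sequence. It therefore suffices to show that the iterations with $\varepsilon_k=\varepsilon$ number at most $c/(K_p^2\varepsilon^2)$ and have work at most $c/(K_p\varepsilon^2)$.

We first note that $g_k\le c$ for all $k$. This is clear for iterations ending in step 1, and for successful ones it follows from Lemma 5. By Lemma 4, an iteration ending in step 3 has the same control as a later iteration of one of these two types. By (4), the two values of $g$ differ by at most $2M$.

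By Lemma 4, (4) and (5), steps 1–3 of iteration $k$ cost at most $c\lg(g_k/\varepsilon)$. In a successful iteration we have $g(w^+)\le g_k+2M\tau_k+M\delta\le cg_k$. Hence, by Lemma 11, the work at level $\varepsilon$ is at most $c(\Sigma_1+\Sigma_2)$, where

$$\Sigma_1=\sum_{k:\ \varepsilon_k=\varepsilon}\lg(g_k/\varepsilon),\qquad \Sigma_2=\sum_{\text{phases at level }\varepsilon}K\big(\lg\sigma+\lg(K/K_p)\big).$$

Call an iteration *exceptional* if it ends in step 1, in step 3, with a failure, or with a stationary exit. At level $\varepsilon$ there are at most $c+|\mathcal P(\varepsilon)|\le c\lg^2(1/\varepsilon)$ exceptional iterations. They contribute at most $c\varepsilon^{-1/3}\lg^3(1/\varepsilon)$ to $\Sigma_1+\Sigma_2$. Both quantities are within the asserted bounds, so we disregard these iterations from now on.

Take $\sigma_*$ from Lemma 9 if $p>1$, and put $\sigma_*=2$ if $p=1$. We claim that every pair used at level $\varepsilon$ satisfies

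$$K/\sigma^4\ge K_p/(2\sigma_*^4). \tag{22}$$

If $K_p<\sigma_*^4$, this follows from $K\ge\sigma^4$. Otherwise $p>1$, and we let $K_*$ be the largest power of $2$ not exceeding $K_p$. Then $(K_*,\sigma_*)\in\mathcal P(\varepsilon)$, and by Lemma 9 this pair is never removed. The selection rule in step 4 gives (22).

Consider a phase with a descent exit and put $t=K/K_p$. By (22), $t$ is bounded away from zero and $\sigma\le ct^{1/4}$. The contribution of the phase to $\Sigma_2$, divided by $D_k$, is therefore at most

$$\frac{\sigma^3(\lg\sigma+\lg t)}{K\varepsilon^2}\le\frac{c\,t^{-1/4}\lg t}{K_p\varepsilon^2}\le\frac c{K_p\varepsilon^2}.$$

Lemma 5 now yields $\Sigma_2\le c/(K_p\varepsilon^2)$.

For $\Sigma_1$ and the number of iterations we distinguish the same two cases. If $K_p<\sigma_*^4$, we use $1\le\lg(g_k/\varepsilon)\le3g_k^2/\varepsilon^2$. By Lemma 5, both quantities are at most $c\varepsilon^{-2}\le c/(K_p^2\varepsilon^2)$.

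If $K_p\ge\sigma_*^4$, then $\mathcal P$ never becomes empty at this level, so every remaining iteration has a descent exit. By (22),

$$D_k\ge(K/\sigma^4)^2\varepsilon^2\ge K_p^2\varepsilon^2/c.$$

By Lemma 5 there are at most $c/(K_p^2\varepsilon^2)$ such iterations. Each contributes at most $c\lg(1/\varepsilon)\le cK_p$ to $\Sigma_1$, where we have used $p>1$. □

**Remark 2.** For $p=1,2,3$ the order of the work bound is optimal. This rests on the following lower bound, proved in [3] for $p=1$ and by Zhou [21] for $p=2,3$. Fix $\Delta,L_1,\dots,L_p>0$. There is $c_0>0$ such that for every sufficiently small $\varepsilon$ and every deterministic method that starts at $0$ and queries values and gradients, there are a dimension $d$ and a function $f\in C^\infty(\mathbb R^d)$ with these properties:

- $f(0)-\inf f\le\Delta$, and the $j$-th derivative of $f$ is $L_j$-Lipschitz for $j\le p$;
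- the method needs at least $c_0\varepsilon^{-(3p+1)/(2p)}$ queries to find a point with $\|\nabla f\|\le\varepsilon$.

Now take $Y=Z=\mathbb R$, $C(y,u)=y$, $J(y,u)=f(u)$, $X_0=X$ and exact solvers. This problem has order $p$ with constants independent of $d$ and $\varepsilon$, and a call reveals one value and one gradient of $f$. Hence no deterministic first-order method for (1) has a dimension-independent work bound of smaller order.

## 5 Application with parareal solvers

We consider the time-domain decomposition of [17, §3]. Let $B$ be a Banach space. Let $Y=Z=B^{N+1}$, with the maximum norm on $Y$ and the sum norm on $Z$. For a control $u$, denote by $\Phi_n$ and $\Phi_{\Delta,n}$ the fine and the coarse propagator on the $n$-th time domain. For initial data $v_0$, the residual $r=C(y,u)$ has the components

$$r^0=y^0-v_0,\qquad r^{n+1}=y^{n+1}-\Phi_n(y^n),\quad 0\le n<N.$$

One parareal iteration [13] maps $y$ to $y_+$, where

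$$y_+^0=v_0,\qquad y_+^{n+1}=\Phi_{\Delta,n}(y_+^n)+\Phi_n(y^n)-\Phi_{\Delta,n}(y^n).$$

The adjoint equation has the same form backwards in time, with affine propagators. The following estimate is a residual version of an argument of Gander and Hairer [7].

**Proposition 12.** *Assume, for the state and the adjoint equation and uniformly in all calls, that the coarse propagators are Lipschitz with constant $\alpha\ge1$ and that the differences between fine and coarse propagators are Lipschitz with constant $\vartheta$. Then the parareal solvers satisfy Assumption 3 with*

$$\omega=\tfrac12,\qquad\kappa_s=\max\big\{(\alpha+\vartheta)^N,\ \exp(2N\vartheta\alpha^N)\big\}.$$

*Proof.* The fine propagators are Lipschitz with constant $\alpha+\vartheta$. Induction on $n$ gives $\|y-y(u)\|_Y\le(\alpha+\vartheta)^N\|r\|_Z$.

The update $d=y_+-y$ satisfies $d^0=-r^0$ and $\|d^{n+1}\|\le\alpha\|d^n\|+\|r^{n+1}\|$. The new residual satisfies $r_+^0=0$ and

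$$\|r_+^{n+1}\|=\|(\Phi_n-\Phi_{\Delta,n})(y^n)-(\Phi_n-\Phi_{\Delta,n})(y_+^n)\|\le\vartheta\alpha^N\sum_{j\le n}\|r^j\| .$$

By induction on $m$, the norms of the components $0,\dots,n$ of the $m$-th residual sum to at most $\binom nm(\vartheta\alpha^N)^m\|r\|_Z$. Finally,

$$\binom Nm(\vartheta\alpha^N)^m\le\frac{(N\vartheta\alpha^N)^m}{m!}\le2^{-m}\exp(2N\vartheta\alpha^N).$$

Since $Y^*$ carries the sum norm, the same argument applies to the adjoint equation. □

For fixed $N$ the coarse propagator therefore need not be accurate. If $\alpha=1+O(1/N)$ and $\vartheta=O(1/N)$, the constants in Assumption 3 are independent of the number of time domains.

## 6 Conclusions

We have modified the generalized SQP-method of [17] so that its KKT-residuals are square summable, under hypotheses for which the original method guarantees stationarity only along a subsequence. The method still works with user-provided solvers and has no penalty parameter.

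Under Assumption 3 on the solvers, the total work is $O(\varepsilon^{-2})$. For controls in a Hilbert space it improves to $O(\varepsilon^{-7/4})$ and $O(\varepsilon^{-5/3})$ for problems of order $2$ and $3$. These are the orders of the lower bounds for unconstrained problems with exact gradients, so the iterative solution of the state and adjoint equations does not raise the worst-case order in $\varepsilon$.

The constants in our analysis are large and have not been optimized, and we report no numerical experiments. Their dependence on the conditioning of the state equation, and the treatment of control or state constraints, are not addressed here.
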